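# Muon in Least-Squares Associative Memory: Acceleration without Momentum and a Universal Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is known to reach excess loss $\tilde O(T^{-2})$ in $T$ steps on associative memories whose symmetry reduces training to scalar recursions. Without such symmetry, earlier dimension-free guarantees give $\tilde O(T^{-1})$. We prove that the squared loss needs no symmetry. With a constant learning rate and no momentum, the last iterate of Muon attains $\tilde O(T^{-2})$ on **every** linear least-squares problem with a square or tall weight matrix. The bound contains no dimension and no condition number, and its exponent is optimal for constant learning rates. It yields the joint scaling law $\tilde\Theta(d^{1-\beta}+T^{-2})$ for Zipf-distributed facts stored in superposition. On a randomly rotated power-law memory, every optimizer that treats rows separately, including Adam with any schedule, has excess loss $\Omega(T^{-2(1-1/\beta)})$. Finally, we locate the limits of this acceleration. Muon's worst-case loss becomes $\Omega(1/T)$ for wide matrices, for anisotropic output curvature, and for the standard softmax memory with general initialization.

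## 1. Introduction

The cost of training a large language model depends on how quickly the optimizer reduces the loss. Muon (Jordan et al., 2024) replaces the update of each weight matrix by its polar factor, and it has been effective in pre-training (Liu et al., 2025). A basic question is whether this operation can improve the *exponent* of a scaling law, and on which problems.

Li et al. (2026) gave a positive answer for a softmax associative memory with label noise. They derived excess loss $\tilde O(T^{-2})$ for momentum-free Muon with a constant learning rate. Stable gradient descent (GD) has loss $\tilde\Omega(T^{-(1-1/\beta)})$ when frequencies decay with exponent $\beta$. Their argument uses orthonormal embeddings, large groups of equally frequent facts and zero initialization. These assumptions keep the update nearly diagonal in the task basis, so that all facts are learned at one speed.

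Correlated embeddings or a generic initialization destroy this structure, and rare facts can then stall (Section 4). One might expect the rate to fall back to $T^{-1}$, as it does for normalized GD. We show that under the squared loss it does not. Our contributions are as follows.

**1. Dynamics and acceleration.** Let $H$ be the second-moment matrix of the queries and $R$ the spectral-norm distance from the initialization to a solution. Constant-step Muon reaches excess loss $O(R^2\operatorname{tr}H\cdot\log^5T/T^2)$ for arbitrary embeddings, frequencies, label noise and initialization (Section 5).

**2. Scaling laws.** For Gaussian embeddings of width $d$ and any number $K\ge2d$ of Zipf-distributed facts, we prove upper and lower bounds of order $d^{1-\beta}+T^{-2}$ that match up to logarithms (Section 5.2).

**3. Mechanism and separation from Adam.** The acceleration comes from a matrix inequality: on time average, Muon's overshoot is dominated by the Hessian, up to a boundary term (Section 6.1). No row-wise or gradient-span method has such a guarantee (Section 6.2).

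**4. Limits of the law.** The rate fails for a $1\times2$ weight matrix, and for a $2\times2$ matrix with any fixed anisotropy in the output curvature. It also fails in the softmax model of Li et al. if the initialization is only required to be bounded (Section 6.3).

## 2. Related Work

**Associative memory.** Wang et al. (2025) and Li et al. (2026) study Muon with orthogonal embeddings. Kim et al. (2026) allow Gaussian embeddings in superposition. They characterize one step under the cross-entropy loss and analyze later steps under a thresholded-gradient approximation. We use the squared loss and follow the exact trajectory for all time.

**Theoretical analysis of Muon.** For smooth star-convex objectives, Shen et al. (2025) and Kovalev (2025) obtain rates of order $\tilde O(1/T)$, using bounded iterates or weight decay. The analyses of Vasudeva et al. (2025) and Ma et al. (2026) rest on exact or approximate decoupling into scalar sequences. Paquette et al. (2026) derive high-dimensional risk dynamics for stochastic Muon.

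Closest to our setting, Gonon et al. (2026) show that constant-step Muon takes $\Theta(\epsilon^{-1/2})$ steps to reach loss $\epsilon$ on the isotropic quadratic. Jawanpuria et al. (2026) show that its iterates keep oscillating for every positive definite $H$. We prove that the isotropic exponent holds uniformly over all $H$.

**Normalization and oscillation.** On quadratics, normalized GD settles into an oscillation along the sharpest direction (Arora et al., 2022). Lavie et al. (2026) find that normalization accelerates training until a stability threshold is reached. In our theorem the acceleration survives the oscillation.

**Lower bounds.** Ma et al. (2026) prove lower bounds for SignGD with non-increasing steps. The exponent $2(1-1/\beta)$ is classical for gradient-span methods; see Velikanov and Yarotsky (2024). We transfer it to all row-wise methods through a reduction of adaptive queries to Krylov spaces, an idea due to Nemirovsky (1992) and Chewi et al. (2023).

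## 3. Preliminaries

**Notations.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Let $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\langle X,Y\rangle_H=\langle X,YH\rangle$ and $\|X\|_H^2=\langle X,X\rangle_H$. The absolute value of a matrix is $|G|=(G^\top G)^{1/2}$. The positive part of a symmetric matrix $S$ is $S_+$, and $J_C$ is the $C\times C$ all-ones matrix. Unless stated otherwise, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $c>0$ is an absolute constant that may change between statements. Tildes hide logarithms.

### 3.1 Associative memory learning

There are $K$ facts. Fact $j$ has frequency $p_j$, query embedding $e_j\in\mathbb R^n$ and answer embedding $\tilde e_j\in\mathbb R^m$. The observed answer $y$ is $\tilde e_j$ with probability $1-\alpha$ and a uniformly random answer otherwise, where $0\le\alpha<1$. Its conditional mean is
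$$\mu_j=(1-\alpha)\tilde e_j+\frac\alpha K\sum_i\tilde e_i.$$
The memory is a matrix $W\in\mathbb R^{m\times n}$.

**Assumption 3.1 (Shape).** $n\le m$.

The usual square memory satisfies this assumption for every $K$.

### 3.2 Training

**Squared loss.** We minimize $\mathcal L(W)=\frac12\mathbb E\|We-y\|_2^2$, where $e$ is the random query embedding. Theorems 5.1 and 5.2 hold for any joint law of $(e,y)$ with finite second moments. Proposition 6.5 relates this loss to softmax retrieval.

**Optimizer.** As in Li et al. (2026), we use exact gradients, no momentum and a constant learning rate:
$$W_{t+1}=W_t-\eta U_t,\qquad G_t:=\nabla\mathcal L(W_t)=U_tS_t,\quad S_t=|G_t|,\quad U_t^\top U_t=I_n.$$
If $G_t$ has full rank, then $U_t=\operatorname{msgn}(G_t)$, the matrix obtained by replacing each nonzero singular value with one. Otherwise any polar factor may be used. For almost every initialization, the two conventions give identical losses at all times (Appendix A.2).

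### 3.3 Optimal loss and gradient structure

Let $H=\mathbb E[ee^\top]$ and let $W^*$ minimize $\mathcal L$. Unit-norm queries have $\operatorname{tr}H=1$. With $X_t=W_t-W^*$, the excess loss and the gradient are
$$\mathcal E(W):=\mathcal L(W)-\mathcal L(W^*)=\tfrac12\|W-W^*\|_H^2,\qquad G_t=X_tH.$$

**Proposition 3.2 (Folding recursion).** *Let $P_t=(S_t-\eta H)_+$ and $Q_t=(\eta H-S_t)_+$. Then*
$$G_{t+1}=U_t(P_t-Q_t),\qquad S_{t+1}=P_t+Q_t=|S_t-\eta H|.\tag{1}$$

*Proof.* We have $G_{t+1}=G_t-\eta U_tH=U_t(S_t-\eta H)$. Since $U_t^\top U_t=I$, it follows that $G_{t+1}^\top G_{t+1}=(S_t-\eta H)^2$. ∎

We call $P_t$ the *descent part*, since it keeps its direction after the step. We call $Q_t$ the *overshoot*, since it reverses direction.

## 4. Warmup: Analysis of the Commuting Case

Suppose that $S_0$ commutes with $H$ and $\|X_0\|_2\le R$. In a common eigenbasis, (1) becomes $s\mapsto|s-\eta\lambda|$ for each eigenvalue $\lambda>0$ of $H$, starting from $s\le R\lambda$. After $R/\eta$ steps, every $s$ lies in $[0,\eta\lambda]$. Hence
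$$\mathcal E(W_t)=\tfrac12\sum s^2/\lambda\le\tfrac12\eta^2\operatorname{tr}H,$$
and $\eta=R/T$ gives the rate $T^{-2}$. This is the mechanism in Li et al. (2026) and Gonon et al. (2026).

Without commutativity, directions need not finish together. Take $H=\operatorname{diag}(1,\delta)$, and let $X_0$ have columns $(\eta/2,0)^\top$ and $(1,0)^\top$. Fix any horizon and let $\delta\to0$. The first column of $U_t$ then oscillates along the first axis, and the second column must be orthogonal to it. The rare query therefore makes no progress on its initial error. A general proof has to show that such *blocked* directions carry little total loss.

## 5. Analysis of the General Case and Scaling Laws

### 5.1 Training dynamics

**Theorem 5.1 (Acceleration without momentum).** *Let Assumption 3.1 hold. Let $\eta>0$, $N\ge2$ and $W_0$ be arbitrary, and let $W^\circ$ be any matrix with $\|W^\circ-W_0\|_2\le N\eta$. Then for all $t\ge0$,*
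$$\mathcal E(W_t)\lesssim\mathcal E(W^\circ)+\eta^2\operatorname{tr}H\,\log^2N+\mathcal E(W_0)\exp\Big(-\frac{ct}{N\sqrt{\log N}}\Big).$$

The proof is in Appendix B. Taking $W^\circ=W^*$ shows two phases: exponential descent, then oscillation at loss $\tilde O(\eta^2\operatorname{tr}H)$. Muon moves a spectral distance $\eta$ per step, so covering distance $N\eta$ takes at least $N$ steps. The descent phase exceeds this travel time only by logarithmic factors, however ill-conditioned $H$ is.

### 5.2 Scaling laws

**Theorem 5.2 (Universal scaling law).** *Let Assumption 3.1 hold, and let $R>0$ and $T\ge2$.*

*(a) If $\eta=c_0R(\log T)^{3/2}/T$ for a sufficiently large absolute constant $c_0$, then for all $t\ge T$,*
$$\mathcal E(W_t)\lesssim\min_{\|W-W_0\|_2\le R}\mathcal E(W)+R^2\operatorname{tr}H\,\frac{\log^5T}{T^2}.$$

*(b) For every $\eta>0$, we have $\max\{\mathcal E(W_T),\mathcal E(W_{T+1})\}\ge\mathcal E(W_0)/(2T+1)^2$.*

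Nesterov's method has the guarantee $O(\|X_0\|_F^2\|H\|_2/T^2)$. Muon has the same exponent with the constant $\|X_0\|_2^2\operatorname{tr}H$. Neither constant dominates in general. For a noiseless orthonormal memory started at zero, they equal $K\max_jp_j$ and $1$, respectively.

Part (a) also applies when the memory cannot store all the facts. Let $\mathcal L_{\rm B}$ be the Bayes loss, so that $\mathcal L(W)-\mathcal L_{\rm B}=\frac12\sum_jp_j\|We_j-\mu_j\|_2^2$.

**Theorem 5.3 (Scaling law in superposition).** *Let $m=n=d$, $K\ge2d$, $W_0=0$ and $p_j\propto j^{-\beta}$ with $\beta>1$. Draw all embeddings independently from $\mathcal N(0,I/d)$. With probability $1-O(e^{-cd})$, for all $T\ge2$,*
$$d^{1-\beta}+\frac1{T^2}\ \lesssim\ \inf_{\eta>0}\max_{t\in\{T,T+1\}}\big(\mathcal L(W_t)-\mathcal L_{\rm B}\big)\ \lesssim\ d^{1-\beta}+\frac{\log^5T}{T^2}.$$
*The hidden constants depend only on $\alpha$ and $\beta$.*

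Thus $\tilde\Theta(d^{(\beta-1)/2})$ steps bring the loss to the order allowed by the width. Both theorems are proved in Appendix C.

## 6. Unveiling Muon via an Oscillation View

### 6.1 Overshoot is controlled by curvature

**Proposition 6.1.** *Let $\bar W_t=(W_t+W_{t+1})/2$. For all $t\ge0$ and $1\le k\le s$,*
$$\mathcal E(\bar W_{t+1})=\mathcal E(\bar W_t)-\eta\operatorname{tr}P_t,\tag{2}$$
$$\operatorname{tr}Q_t\le\eta\operatorname{tr}H,\qquad\frac1k\sum_{t=s-k}^{s-1}Q_t\preceq\eta H+\frac{P_{s-1}}k.\tag{3}$$

The proof is in Appendix A.1. The midpoint loss in (2) is a matrix version of the energy that Goles and Olivos (1980) used for threshold networks.

A standard analysis shows that $\|G_t\|_*$ falls to order $\eta\operatorname{tr}H$. Convexity then bounds the loss by order $R\eta\operatorname{tr}H$, which is linear in $\eta$ and leads to $1/T$.

We treat the two parts of the gradient separately. By (2), a large descent part reduces the midpoint loss. By (3), the averaged overshoot is at most $\eta H$ plus a boundary term that is itself a descent part. A gradient with absolute value $\eta H$ corresponds to loss $\frac12\eta^2\operatorname{tr}H$, which is quadratic in $\eta$. These estimates control time averages. We pass to individual iterates by comparing averages of different lengths, in the spirit of Shamir and Zhang (2013).

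### 6.2 Comparison with row-wise and gradient-span optimizers

Li et al. (2026) argue that SignGD needs the task basis to match Muon. We prove a version of this claim for a much larger class.

An optimizer is *row-wise* if row $r$ of $W_t$ is a measurable function of $r$, $t$, the $r$-th rows of the earlier gradients, and a random seed independent of the embeddings. Examples are SignGD, Adam, AdamW and row-normalized GD, with arbitrary schedules.

An optimizer is *gradient-span* if $W_t\in\operatorname{span}\{G_0,\dots,G_{t-1}\}$ for all $t$. Examples are normalized GD, Nesterov's method and conjugate gradients, started at zero.

Let $m=n=K=MC$, and let $E=[e_j]$ and $\tilde E=[\tilde e_j]$ be independent Haar orthogonal matrices. Split the facts into $M$ groups of $C$ equally frequent facts. Group $i$ has total mass
$$\tilde p_i\propto\big(1+(i-1)/s\big)^{-\beta},\qquad\beta>1,$$
which is a shifted Zipf law.

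**Theorem 6.2 (Separation).** *There is a constant $c_\beta$ with the following property. Suppose $s\ge c_\beta T^4$, $(M/s)^{\beta-1}\ge c_\beta T^2$ and $C\ge2T+4$. Then every row-wise or gradient-span optimizer satisfies*
$$\mathcal E(W_T)\ge c_\beta^{-1}(1-\alpha)^2\,T^{-2(1-1/\beta)}$$
*with probability at least $1-2K^2e^{-cC}$. On the same instances, Muon from $W_0=0$ attains $O(\log^5T/T^2)$.*

The proof is in Appendix D. The instances can have size polynomial in $T$. As $\beta\downarrow1$, the exponent available to the other methods tends to zero while Muon's remains $2$. When $C\gg\log K$, a union bound also covers the best of $e^{cC/2}$ hyperparameter configurations, selected after seeing the results.

### 6.3 The role of the output geometry

The squared loss has the same curvature in every output direction. If one direction is sharper, a frequent query can keep oscillating along it and block a rare query.

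**Theorem 6.3 (Anisotropic outputs and wide matrices).** *Let $A=\operatorname{diag}(1,a)$ with $0\le a<1$, and run Muon on $f(X)=\frac12\operatorname{tr}(X^\top AXH)$ over $2\times2$ matrices. For every $\eta>0$ and $T\ge1$, there are $H=\operatorname{diag}(1,\delta)$ with $0\le\delta\le1$ and $X_0$ with $\|X_0\|_2\le1$ such that*
$$f(X_T)\ge c(1-a)^2/T.$$

For $a=0$, the first row of $X_t$ follows Muon on a $1\times2$ least-squares problem, which is normalized GD. So Assumption 3.1 cannot be dropped.

The same blocking occurs in the model of Li et al. (2026). That model has orthonormal embeddings, logits $\tilde e_i^\top We_j$, the cross-entropy loss and the update $-\eta\operatorname{msgn}(G_t)$.

**Theorem 6.4 (The softmax law depends on initialization).** *There are absolute constants $\varepsilon,T_0>0$ with the following property. In that model, let $\alpha=1/2$, $T\ge T_0$ and $K=2C\ge T^2$, with two groups and $\tilde p_2/\tilde p_1=\varepsilon/T$. For every $\eta\le\varepsilon$, some initialization with $\|W_0\|_2\le2\log K$ has excess cross-entropy at least $c/T$ at step $T$.*

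This model has a minimizer of norm $\log(K+1)$. Taking $K\approx T^2$ therefore shows that the rate $\tilde O(T^{-2})$ does not extend to all initializations of the natural scale. Both theorems are proved in Appendix E.

The acceleration does hold for a softmax whose answers are isotropic. Let $\tilde e_1,\tilde e_2,\dots$ be independent $\mathcal N(0,I_m)$ vectors. Let $\mathcal L_V$ be the cross-entropy loss over the first $V\ge K$ answers, with label noise uniform on them. Queries and frequencies are arbitrary.

**Proposition 6.5 (Large-vocabulary softmax).** *Let $W_t^V$ be the Muon iterates on $\mathcal L_V$. Let $W_t$ be the iterates on the squared loss with $\mu_j=(1-\alpha)\tilde e_j$, using the same $W_0$ and $\eta$. Almost surely, for every $T$,*
$$\limsup_{V\to\infty}\big(\mathcal L_V(W_T^V)-\inf\mathcal L_V\big)\le\mathcal E(W_T).$$

The proof is in Appendix A.3.

## 7. Conclusions and Limitations

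On square and tall least-squares problems, constant-step Muon is an accelerated method. Its inverse-square law needs neither alignment with the task basis nor balanced learning across facts. The queries may have any geometry, while anisotropy of the outputs can destroy the law.

**Scope of the optimizer.** We use exact polar factors and no momentum. Lemma A.1 permits small gradient errors, but we do not treat small batches or a fixed number of Newton–Schulz iterations. Our laws count steps rather than samples.

**Scope of the loss.** Proposition 6.5 is a limit at fixed dimension, and Theorem 6.4 uses an initialization that depends on $\eta$. Cross-entropy with a finite vocabulary and random initialization remains open.

**Logarithms and schedules.** We do not claim that the factor $\log^5T$ is sharp. Our lower bounds for Muon concern constant learning rates only.

## Appendix A. Supporting Propositions

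### A.1 Proof of Proposition 6.1

Put $Z_t=\bar W_t-W^*$. Then
$$Z_t=X_{t+1}+\tfrac\eta2U_t,\qquad Z_{t+1}=X_{t+1}-\tfrac\eta2U_{t+1},\qquad(U_t+U_{t+1})^\top G_{t+1}=2P_t.\tag{4}$$
The last identity follows from (1). Since $\|U_t\|_H^2=\operatorname{tr}H$ for all $t$, we get $\|Z_{t+1}\|_H^2-\|Z_t\|_H^2=-2\eta\operatorname{tr}P_t$. This is (2).

If $\Pi$ projects onto the range of $Q_t$, then $\operatorname{tr}Q_t=\operatorname{tr}\big(\Pi(\eta H-S_t)\big)\le\eta\operatorname{tr}H$. Also, (1) gives $2Q_t=\eta H+S_{t+1}-S_t$. Summing over $s-k\le t<s$ yields
$$2\sum Q_t\preceq k\eta H+S_s=k\eta H+P_{s-1}+Q_{s-1}\preceq k\eta H+P_{s-1}+\sum Q_t.$$
This proves (3). ∎

### A.2 Singular covariance and the choice of polar factor

Let the columns of $O$ be an orthonormal basis of the range of $H$. Both $G_t$ and $S_t$ vanish on $\ker H$, so $G_tO=(U_tO)(O^\top S_tO)$ is a polar decomposition. Thus $X_tO$ is a Muon trajectory for $O^\top HO\succ0$ with the same losses. We may therefore assume $H\succ0$.

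On matrices of full column rank, the step map $F(X)=X-\eta\operatorname{msgn}(XH)$ is real-analytic. Its derivative at $rX$ tends to the identity as $r\to\infty$. Each connected component of the domain is a cone, so the Jacobian determinant is not identically zero on any component. Hence $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. By induction, for almost every $W_0$ all gradients have full rank, and the two conventions agree.

### A.3 Stability and proof of Proposition 6.5

**Lemma A.1.** *Let $W_t'$ be a Muon run from $W_0$ that uses $\nabla\mathcal L(W_t')+\Xi_t$ as its gradient, where $\|\Xi_t\|_F\le\xi$ for $t\le T$. Then*
$$\mathcal E(W_T')\le\mathcal E(W_T)+3(T+1)\,\xi\,\|W_T'-W^*\|_F.$$

*Proof.* Araki and Yamagami (1981) prove $\big\||A|-|B|\big\|_F\le\sqrt2\|A-B\|_F$, with constant $1$ when $A$ and $B$ are symmetric. The perturbed gradients $G_t'=U_t'S_t'$ satisfy
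$$G_{t+1}'=U_t'(S_t'-\eta H)+\Xi_{t+1}-\Xi_t.$$
Comparing with (1) gives $\|S_T'-S_T\|_F\le\sqrt2(2T+1)\xi$ by induction. So $X_T'H$ is within $3(T+1)\xi$ of $U_T'S_T=U_T'U_T^\top X_TH$ in Frobenius norm. Pairing with $X_T'$ gives
$$\|X_T'\|_H^2\le\|X_T'\|_H\|X_T\|_H+3(T+1)\xi\|X_T'\|_F.$$
Now apply $xy\le(x^2+y^2)/2$. ∎

For Proposition 6.5, the strong law gives $\log\frac1V\sum_{i\le V}\exp(\tilde e_i^\top z)\to\frac12\|z\|_2^2$ for all rational $z$, and $\frac1V\sum_{i\le V}\tilde e_i\to0$. If differentiable convex functions converge on a dense set to a differentiable convex function, then they and their gradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Hence $\mathcal L_V-\log V$ converges in this sense to $\mathcal L$ minus a constant.

These losses depend only on the restriction of $W$ to the range of $H$, where $\mathcal L$ is strongly convex. So the infima also converge. The first $T$ iterates lie in a ball independent of $V$, and Lemma A.1 applies with $\xi\to0$. ∎

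## Appendix B. Proof for the General Case (Theorem 5.1)

Assume $H\succ0$, as Appendix A.2 permits. Dividing $W$ by $\eta$ and $H$ by $\operatorname{tr}H$ preserves the polar factors, so we also assume $\eta=\operatorname{tr}H=1$. Write
$$\pi_t=\operatorname{tr}P_t,\qquad\Phi_t=\|Z_t\|_H^2,\qquad B=W^\circ-W^*,\qquad b=\|B\|_H.$$
By (2), $\Phi_{t+1}=\Phi_t-2\pi_t$.

### B.1 Testing a time average

**Lemma B.1.** *Let $Y=\frac1k\sum_{t=s-k}^{s-1}X_{t+1}$, where $1\le k\le s$. For every matrix $V$,*
$$|\langle V,Y\rangle_H|\le\|V\|_H+\|V\|_2\Big(\frac1k\sum_{t=s-k}^{s-1}\pi_t+\sqrt{\frac{\pi_{s-1}}k}\Big).$$

*Proof.* By (1), $\langle V,X_{t+1}\rangle_H=\langle V,U_tP_t\rangle-\langle V,U_tQ_t\rangle$. The first term has absolute value at most $\|V\|_2\pi_t$. Since $\operatorname{tr}Q_t\le1$, the second satisfies
$$|\langle V,U_tQ_t\rangle|=|\langle VQ_t^{1/2},U_tQ_t^{1/2}\rangle|\le\sqrt{\operatorname{tr}(VQ_tV^\top)}.$$
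By concavity and (3), the average of the right side is at most $\big(\|V\|_H^2+\|V\|_2^2\pi_{s-1}/k\big)^{1/2}$. ∎

### B.2 Controlling the spectral norm

We would like to take $V=Y$, but we have no dimension-free bound on $\|Y\|_2$ that is uniform in time. The next lemma supplies a nearby test matrix. Let $\ell=\lceil6+2\log_2N\rceil$.

**Lemma B.2.** *For every average $Y$ of iterates $X_t$, there is a matrix $V$ with $\|V\|_2\le4N\sqrt\ell$ and $\|Y-V\|_H\le1+4b$.*

*Proof.* For $k\ge0$, let $\Pi_k$ be the spectral projector of $H$ for the band $(2^{-k-1},2^{-k}]$, and let $n_k$ be its rank. Then $\sum_kn_k2^{-k}\le2$. With $B_k=B\Pi_k$, we also have $\sum_k2^{-k}\|B_k\|_F^2\le2b^2$.

*Step 1: one band.* Since $X_{t+1}=G_{t+1}H^{-1}$, equation (4) gives
$$Z_{t+1}^\top Z_{t+1}=Z_t^\top Z_t-P_tH^{-1}-H^{-1}P_t.$$
Fix $t$ and $k$. On the range of $\Pi_k$, define
$$\Gamma=\Pi_kZ_t^\top Z_t\Pi_k,\qquad\Sigma=2^k\,\Pi_k\Big(\sum_{r<t}P_r\Big)\Pi_k,\qquad L=2^{-k}H^{-1}.$$
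Then $\Gamma,\Sigma\succeq0$ and $I\preceq L\preceq2I$. Put $\nu=N+\frac12$, so that $\|Z_0-B\|_2\le\nu$. Summing the identity above gives
$$\Gamma+L\Sigma+\Sigma L=\Pi_kZ_0^\top Z_0\Pi_k\preceq2\nu^2I+2B_k^\top B_k.\tag{5}$$

Let $\Pi$ be the spectral projector of $\Sigma$ for $(\nu^2,\infty)$. Take the trace of (5) against $\Pi$. Since $\Sigma\Pi\succeq0$, we have $\operatorname{tr}(L\Sigma\Pi)\ge\operatorname{tr}(\Sigma\Pi)$, and therefore
$$\operatorname{tr}(\Sigma\Pi)\le\nu^2\operatorname{tr}\Pi+\|B_k\|_F^2.$$
So $\Sigma'=(\Sigma-\nu^2I)_+$ has trace at most $\|B_k\|_F^2$, and $\|\Sigma-\Sigma'\|_2\le\nu^2$. Returning to (5),
$$\Gamma\preceq6\nu^2I+\big(2B_k^\top B_k-L\Sigma'-\Sigma'L\big).$$
The matrix in parentheses has nuclear norm at most $6\|B_k\|_F^2$. Hence $\operatorname{tr}(\Gamma-6\nu^2I)_+\le6\|B_k\|_F^2$.

Clip the singular values of $Z_t\Pi_k$ at $\sqrt6\nu$. Because $(\sigma-\sqrt6\nu)_+^2\le(\sigma^2-6\nu^2)_+$, the removed part has squared Frobenius norm at most $6\|B_k\|_F^2$.

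Finally, $X_t=Z_t+U_t/2$ and $\sqrt6\nu+\frac12\le4N$. Summing over bands and averaging over time, we obtain a matrix $A$ with
$$\|A\Pi_k\|_2\le4N\ \text{ for all }k,\qquad\|Y-A\|_H\le\sqrt{12}\,b\le4b.$$

*Step 2: joining the bands.* Let $\Omega_k$ project onto the span of the columns of all $A\Pi_j$ with $j\le k-\ell$. Set $V_k=(I-\Omega_k)A\Pi_k$ and $V=\sum_kV_k$. The rank of $\Omega_k$ is at most $\sum_{j\le k-\ell}n_j$, so
$$\|A-V\|_H^2\le16N^2\sum_k2^{-k}\sum_{j\le k-\ell}n_j\le64N^22^{-\ell}\le1.$$

The range of $V_k$ lies in the range of $\Omega_{k+\ell}$. It is therefore orthogonal to the range of $V_{k'}$ whenever $k'\ge k+\ell$. The row spaces of different $V_k$ are also orthogonal. So the sum over one residue class modulo $\ell$ has spectral norm at most $4N$. The $\ell$ classes have orthogonal row spaces, which gives $\|V\|_2\le4N\sqrt\ell$. ∎

### B.3 Contraction over a window

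Let $w$ be the power of two in $[4N\sqrt\ell,8N\sqrt\ell)$. Fix a time $a\ge0$ and put
$$D=\sum_{t=a}^{a+2w-1}\pi_t=\tfrac12(\Phi_a-\Phi_{a+2w}),\qquad q=D/w.$$
We use the following elementary implication, valid for $\rho\ge1$ and $z\ge0$:
$$x^2\le\rho x+z+\sqrt z\quad\Longrightarrow\quad x\le\rho+\sqrt z.\tag{6}$$

**Choosing a time.** Let $\psi(s)=\sum_{t=a}^{s-1}(\pi_t-q)$ for $a\le s\le a+2w$. We have $\psi(a+2w)=-D$, and $\psi(s)\ge-D$ for $s\le a+w$. So $\psi$ has a minimizer $s\ge a+w$. At this time,
$$\sum_{t=s-k}^{s-1}\pi_t\le kq\qquad(1\le k\le w).$$
In particular $\pi_{s-1}\le q$. Let $Y_k$ be the average of $X_{s-k+1},\dots,X_s$. Lemma B.1 gives
$$|\langle V,Y_k\rangle_H|\le\|V\|_H+\|V\|_2\big(q+\sqrt{q/k}\big)\qquad(1\le k\le w).\tag{7}$$

**The longest average.** Take $V$ from Lemma B.2 for $Y=Y_w$. Since $\|V\|_2\le w$, (7) gives
$$\|V\|_H^2\le\langle V,Y_w\rangle_H+(1+4b)\|V\|_H\le(2+4b)\|V\|_H+D+\sqrt D.$$
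By (6) and the triangle inequality, $\|Y_w\|_H\le3+8b+\sqrt D$.

**From the average to the iterate.** For $k=1,2,4,\dots,w/2$, put $\Delta_k=Y_k-Y_{2k}$. It is half of an average of differences $X_t-X_{t-k}$, so $\|\Delta_k\|_2\le k/2$. Apply (7) with $V=\Delta_k$ to both $Y_k$ and $Y_{2k}$:
$$\|\Delta_k\|_H^2\le2\|\Delta_k\|_H+kq+\sqrt{kq}.$$
By (6), $\|\Delta_k\|_H\le2+\sqrt{kq}$. Summing over $k$ gives $\|X_s-Y_w\|_H\le2\log_2w+3\sqrt D$.

**Conclusion.** Put $\Lambda=4+8b+2\log_2w$. Since $\|Z_s-X_s\|_H=\frac12$, we have shown that $\|Z_s\|_H\le\Lambda+4\sqrt D$. The sequence $\Phi_t$ is non-increasing, so
$$\Phi_{a+2w}\le\Phi_s\le2\Lambda^2+32D=2\Lambda^2+16(\Phi_a-\Phi_{a+2w}).$$
Equivalently, $\Phi_{a+2w}-2\Lambda^2\le\frac{16}{17}(\Phi_a-2\Lambda^2)$. Iterating gives
$$\Phi_t\le2\Lambda^2+(16/17)^{\lfloor t/(2w)\rfloor}\Phi_0.$$
Now use $\|X_t\|_H^2\le2\Phi_t+\frac12$, $\Phi_0\le2\|X_0\|_H^2+\frac12$ and $w\lesssim N\sqrt{\log N}$. Undoing the normalization proves Theorem 5.1. ∎

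## Appendix C. Scaling Law Analysis

### C.1 Proof of Theorem 5.2

For (a), let $W^\circ$ attain the minimum, and apply Theorem 5.1 with $N=\max\{2,R/\eta\}\le T$. For large $c_0$ and $t\ge T$, the exponential factor is $O(T^{-2})$. Also $\mathcal E(W_0)\le2\mathcal E(W^\circ)+R^2\operatorname{tr}H$ and $\eta^2\log^2N\lesssim R^2\log^5T/T^2$.

For (b), let $x=\max\{\|X_T\|_H,\|X_{T+1}\|_H\}$. Every step has the same $H$-length $\eta\sqrt{\operatorname{tr}H}$, which is therefore at most $2x$. Hence $\|X_0\|_H\le(2T+1)x$. ∎

### C.2 Proof of Theorem 5.3

Write $[\mu_1,\dots,\mu_K]=\tilde E\Psi$, where $\tilde E=[\tilde e_j]$ and $\Psi=(1-\alpha)I+\alpha J_K/K$. The spectrum of $\Psi$ lies in $[1-\alpha,1]$. A subscript $k$ denotes the first $k$ columns. Each probabilistic estimate below fails with probability $O(e^{-cd})$. We use two facts.

- For $k\le d$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35).
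- Let $\xi$ be a convex combination of variables with laws $\sigma^2\chi_d^2/d$, where $\sigma\le1$. Jensen's inequality gives $\mathbb Ee^{d\xi/4}\le2^{d/2}$, so $\Pr(\xi>4)\le e^{-d/2}$.

**Upper bound.** Let $k=\lfloor d/4\rfloor$ and $W^\circ=\tilde E\Psi_kE_k^\dagger$, where $E=[e_j]$. The first fact gives $\|\tilde E\Psi_k\|_2\le2$ and $\sigma_{\min}(E_k)\ge\frac14$. Hence $\|W^\circ\|_2\le8$, and $W^\circ e_j=\mu_j$ for $j\le k$. The second fact gives $\operatorname{tr}H\le4$ and
$$\mathcal L(W^\circ)-\mathcal L_{\rm B}\le\sum_{j>k}p_j\big(64\|e_j\|_2^2+\|\mu_j\|_2^2\big)\lesssim d^{1-\beta}.$$
This quantity bounds both $\mathcal E(W^\circ)$ and $\mathcal L(W^*)-\mathcal L_{\rm B}$. Apply Theorem 5.2(a) with $R=8$.

**Lower bound.** Let $O\in\mathbb R^{2d\times d}$ be an orthonormal basis of $\ker E_{2d}$. For every $W$,
$$2\big(\mathcal L(W)-\mathcal L_{\rm B}\big)\ge p_{2d}\|WE_{2d}-\tilde E\Psi_{2d}\|_F^2\ge p_{2d}\|\tilde E\Psi_{2d}O\|_F^2.$$
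Given $E$, the last squared norm stochastically dominates $(1-\alpha)^2\chi^2_{d^2}/d$. This gives the term $d^{1-\beta}$. By Theorem 5.2(b), the maximum in the statement is also at least
$$\frac{\mathcal L(0)-\mathcal L_{\rm B}}{(2T+1)^2}\ge\frac{p_1\|\mu_1\|_2^2}{2(2T+1)^2}\gtrsim T^{-2}.\qquad∎$$

## Appendix D. Row-Wise and Gradient-Span Optimizers (Theorem 6.2)

Here $H=EDE^\top$ with $D=\operatorname{diag}(p_j)$, and $W^*=\tilde E\Psi E^\top$. Thus $\operatorname{tr}H=\|W^*\|_2=1$, and the claim about Muon follows from Theorem 5.2. Define
$$\kappa=\min\Big\{\sum_jp_jq(p_j)^2:\ \deg q\le T,\ q(0)=1\Big\}.$$

### D.1 A polynomial bound

We show that $\kappa\gtrsim T^{-2\zeta}$, where $\zeta=1-1/\beta$ and the constant depends on $\beta$. Rescaling the argument of $q$, we may use the nodes $x_i=(1+(i-1)/s)^{-\beta}$ with weights $\tilde p_i$.

Let $\mu$ have density $\zeta x^{\zeta-1}$ on $[0,1]$, and put $I_q=\int q^2d\mu$. The mean value theorem and the bound $\sum_ix_i\le s\beta/(\beta-1)$ give
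$$\mu[x_{i+1},x_i]\le\frac{(\beta-1)x_i}s\le\beta\tilde p_i,\qquad x_i-x_{i+1}\le\frac\beta s.$$
Also $\mu[0,x_{M+1}]\le(M/s)^{1-\beta}$.

Expansion in Legendre polynomials gives $\max_{[0,1]}q^2\le(T+1)^2\int_0^1q^2dx\le(T+1)^2I_q/\zeta$. Markov's polynomial inequality gives $|(q^2)'|\le8T^2\max_{[0,1]}q^2$. Therefore, for large $c_\beta$,
$$\beta\sum_i\tilde p_iq(x_i)^2\ge I_q-\Big(\frac{8\beta T^2}s+(M/s)^{1-\beta}\Big)\frac{(T+1)^2}\zeta I_q\ge\frac{I_q}2.$$

The orthonormal polynomials $\phi_k$ of $\mu$ are shifted Jacobi polynomials. By Szegő (1975, (4.1.1) and (4.3.3)),
$$\phi_k(0)^2=\frac{2k+\zeta}\zeta\binom{k+\zeta-1}k^2\lesssim(k+1)^{2\zeta-1}.$$
Cauchy–Schwarz now gives $1=q(0)^2\le I_q\sum_{k\le T}\phi_k(0)^2\lesssim I_qT^{2\zeta}$.

### D.2 Reduction to polynomials

**Gradient-span methods.** By induction, $X_T=-W^*q(H)$ for some $q$ with $\deg q\le T$ and $q(0)=1$. Since $\|\mu_j\|_2\ge1-\alpha$, we get $2\mathcal E(W_T)\ge(1-\alpha)^2\kappa$.

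**Row-wise methods.** Fix a row, and condition on $\tilde E$ and the seed. Let $w_t$ be that row of $W_t$, let $v$ be that row of $\tilde E$, and put $z=\Psi v$. The row receives the gradients $ED(E^\top w_t-z)$.

We sample $E$ gradually, keeping a subspace $\mathcal B$ on which it has been revealed. Initially $\mathcal B=\{0\}$. Given the past, the rest of $E$ is a uniform isometry from $\mathcal B^\perp$ to $(E\mathcal B)^\perp$. Let $g_0,\dots,g_T$ be independent standard Gaussian vectors, independent of $z$. Round $t$ has two steps.

1. If $w_t$ has a nonzero component orthogonal to $E\mathcal B$, the preimage of its direction is uniform on the unit sphere of $\mathcal B^\perp$. Generate this preimage by projecting $g_t$ onto $\mathcal B^\perp$ and normalizing, and add it to $\mathcal B$. Now $E^\top w_t\in\mathcal B$.
2. Add $D(E^\top w_t-z)$ to $\mathcal B$, and draw its image from the conditional law. This reveals the gradient.

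This procedure gives $E$ the correct law. Let $\mathcal Z$ be the span of the restrictions of the vectors $g_t$ to the individual groups. It is invariant under $D$. By induction, after step 1 of round $t$ we have $\mathcal B\subseteq\operatorname{span}\{Dz,\dots,D^tz\}+\mathcal Z$. Consequently,
$$z-E^\top w_T\in q(D)z+\mathcal Z\quad\text{for some }q\text{ with }\deg q\le T,\ q(0)=1.$$

Let $\Pi_i$ project onto the vectors supported on group $i$ that are orthogonal to $\mathcal Z$ and to the all-ones vector. Its rank is at least $C-T-2\ge C/2$, and $\Pi_iz=(1-\alpha)\Pi_iv$. The vector $v$ is uniform on the unit sphere and independent of these projectors. By chi-square tail bounds, $\|\Pi_iv\|_2^2\ge C/(8K)$ for all $i$, except with probability $(M+1)e^{-cC}$.

On this event, the row contributes at least
$$\sum_i\frac{\tilde p_i}C\,q(\tilde p_i/C)^2\,\|\Pi_iz\|_2^2\ge\frac{(1-\alpha)^2\kappa}{8K}$$
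to $2\mathcal E(W_T)$. A union bound over the $K$ rows completes the proof. ∎

## Appendix E. Blocking by a Frequent Query

### E.1 Proof of Theorem 6.3

Divide $X$ by $\eta$ and put $N=1/\eta$. The step size is now $1$. We need $\|X_0\|_2\le N$ and $f(X_T)\gtrsim\gamma^2N^2/T$, where $\gamma=1-a$.

**Extreme learning rates.** If $N\ge2T$, take $\delta=0$ and $X_0=\operatorname{diag}(N,0)$. The top-left entry stays at least $N/2$. If $N^2\le4T$, take $\delta=0$ and $X_0=\operatorname{diag}(r,0)$ with $r=\min\{N,\frac12\}$. That entry alternates between $r$ and $r-1$, so $f(X_T)\ge r^2/2\ge N^2/(32T)$.

**The remaining case.** Assume $2\sqrt T<N<2T$. Put
$$\varepsilon=\gamma^2/200,\qquad\delta=\varepsilon/T,\qquad\theta=\delta N\le2\varepsilon.$$
In columns, write $X_t=[x_t,y_t]$, $U_t=[u_t,v_t]$ and $G_t=[g_t,h_t]=[Ax_t,\delta Ay_t]$. Let $\|x\|_A^2=x^\top Ax$. Start from $x_0=(\frac12,0)^\top$ and $y_0=(\frac N2,0)^\top$. All bounds below hold for $t\le T$.

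*The rare gradient stays small.* We have $\langle v_t,h_t\rangle=(S_t)_{22}\ge0$, so $\|y_{t+1}\|_A^2\le\|y_t\|_A^2+1$. Hence $\|y_t\|_A\le N$ and $\|h_t\|_2\le\theta$.

*The frequent query keeps oscillating.* Let $F_t=x_t^\top Ax_{t+1}-\langle h_t,v_t\rangle$. The polar factor maximizes the inner product with the gradient over orthogonal matrices, so $\langle G_{t+1},U_{t+1}\rangle\ge\langle G_{t+1},[-u_t,v_t]\rangle$. Therefore
$$F_{t+1}-F_t=-\langle g_{t+1},u_t+u_{t+1}\rangle-\langle h_{t+1},v_{t+1}\rangle+\langle h_t,v_t\rangle\le\langle h_t-h_{t+1},v_t\rangle\le\delta.$$
Also $F_0=\frac14-\|G_0\|_*\le-\frac14$. It follows that
$$\|x_t-u_t/2\|_A^2-\tfrac14\|u_t\|_A^2=x_t^\top Ax_{t+1}\le-\tfrac14+3\varepsilon.$$
Thus $\|x_t-u_t/2\|_A^2\le3\varepsilon$ and $\|u_t\|_A^2\ge1-12\varepsilon$. This gives
$$(S_t)_{11}=u_t^\top Ax_t\ge\tfrac12-6\varepsilon-\sqrt{3\varepsilon}\ge\tfrac{1+a}4.$$

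*The oscillation stays near the first axis.* We have $g_t=(S_t)_{11}u_t+(S_t)_{21}v_t$, and $|(S_t)_{21}|=|\langle u_t,h_t\rangle|\le\theta$ by symmetry of $S_t$. The second coordinate $z_t$ of $g_t$ satisfies
$$z_{t+1}=z_t-a(u_t)_2=(1-\lambda_t)z_t+\lambda_t(S_t)_{21}(v_t)_2,\qquad\lambda_t=\frac a{(S_t)_{11}}\in[0,2-\gamma].$$
Since $z_0=0$, induction gives $|z_t|\le2\theta/\gamma$. Because $U_t$ is a $2\times2$ orthogonal matrix,
$$|(v_t)_1|=|(u_t)_2|\le4(|z_t|+\theta)\le12\theta/\gamma.$$
The first coordinate of $y_t$ therefore moves by at most $12T\theta/\gamma\le N/4$ in total. Hence $f(X_T)\ge\delta N^2/32$. ∎

### E.2 Proof of Theorem 6.4

Choose $\varepsilon$ small and then $T_0\ge\varepsilon^{-2}$ large. Put $\delta=\varepsilon/T$. Work in the task basis, where column $j$ of $W$ holds the logits of query $j$.

**Reduction to $2\times2$ matrices.** Suppose $W=A\otimes I_C+B\otimes J_C/C$ with $A,B\in\mathbb R^{2\times2}$. Its gradient is a positive multiple of $\Gamma\otimes I_C+\Gamma'\otimes J_C/C$ for some $\Gamma'$, where
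$$\Gamma_{ik}=\delta^{k-1}\bigg(\frac{(e^{A_{ik}}-1)e^{B_{ik}/C}}{\sum_{l}e^{B_{lk}/C}(e^{A_{lk}}+C-1)}-\frac{\mathbf 1\{i=k\}}2\bigg).$$
The matrix sign of the gradient is $\operatorname{msgn}(\Gamma)\otimes(I_C-J_C/C)+\operatorname{msgn}(\Gamma+\Gamma')\otimes J_C/C$. So the form of $W$ is preserved, $A_{t+1}=A_t-\eta\operatorname{msgn}(\Gamma_t)$, and each entry of $B_t$ moves by at most $2\eta$ per step. Write
$$A_t=\begin{pmatrix}\log K+a_t&\log K+b_t\\f_t&\log K+h_t\end{pmatrix},\qquad\omega_t=\frac{e^{b_t}}{1+e^{b_t}+e^{h_t}}.$$
Start from $a_0=\eta/2$, $b_0=f_0=h_0=0$ and $B_0=0$. Then $\|W_0\|_2\le2\log K$.

It suffices to show that $|b_T|\le1$ and $h_T\le3$, which imply $\omega_T\ge1/60$. Each rare query then assigns probability $\omega_T+O(1/T)$ to an answer whose true probability is $1/(2K)$. Pinsker's inequality gives excess loss $\gtrsim\delta$.

If $\eta<1/T$, the two bounds are immediate. Assume from now on that $\eta\ge1/T$.

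**The invariant region.** Put $r_t=|a_t|/\eta$. We prove by induction on $t\le T$ that
$$r_t\in[\tfrac14,\tfrac34],\qquad|b_t|,|f_t|\le1,\qquad h_t\le3.$$
In this region $\omega_t\ge1/60$. Since $K\ge T^2$,
$$\Gamma_{11}=\tfrac12\tanh(a_t/2)+O(\eta/T),\qquad\Gamma_{12}=\delta\big(\omega_t+O(1/T)\big),$$
$$\Gamma_{21}=O(T^{-2}),\qquad\Gamma_{22}=\delta\Big(\frac{e^{h_t}}{1+e^{b_t}+e^{h_t}}-\frac12+O(1/T)\Big).$$
For invertible $\Gamma$, put $\sigma=\operatorname{sgn}\det\Gamma$. Then $\operatorname{msgn}\Gamma$ is obtained by normalizing the columns of
$$\begin{pmatrix}\Gamma_{11}+\sigma\Gamma_{22}&\Gamma_{12}-\sigma\Gamma_{21}\\\Gamma_{21}-\sigma\Gamma_{12}&\Gamma_{22}+\sigma\Gamma_{11}\end{pmatrix}.$$
If $\Gamma$ has rank one, $\operatorname{msgn}\Gamma$ is the average of the two normalized matrices for $\sigma=\pm1$. For either sign,
$$\tau_t:=\frac{|\Gamma_{21}-\sigma\Gamma_{12}|}{|\Gamma_{11}+\sigma\Gamma_{22}|}=\frac{4\delta\omega_t}{\eta r_t}\big(1+O(\varepsilon)\big)=O(\delta/\eta)=O(\varepsilon).\tag{8}$$
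The consequences of (8) below therefore also hold in the rank-one case.

*Bounds on $b_t$ and $f_t$.* The off-diagonal entries of $\operatorname{msgn}\Gamma$ are $O(\delta/\eta)$. So $b_t$ and $f_t$ move by $O(\delta T)=O(\varepsilon)$ in total.

*Bound on $h_t$.* If $h_t\ge2$, then $\Gamma_{22}\ge\delta/10$ and $|\Gamma_{11}\Gamma_{22}|>|\Gamma_{12}\Gamma_{21}|$. Hence $\sigma=\operatorname{sgn}\Gamma_{11}$, the bottom-right entry of $\operatorname{msgn}\Gamma$ is positive, and $h_t$ decreases. If $h_t<2$, then $h_{t+1}\le2+\eta$.

*Bounds on $r_t$.* The top-left entry of $\operatorname{msgn}\Gamma$ is $(1-\xi_t)\operatorname{sgn}a_t$, where $\xi_t=1-(1+\tau_t^2)^{-1/2}=O(\varepsilon^2)$. Thus
$$r_{t+1}=1-\xi_t-r_t,\qquad r_{t+2}=r_t+\xi_t-\xi_{t+1}.$$
The upper bound on $r_{t+1}$ follows from the lower bound on $r_t$. The lower bound holds at times $0$ and $1$. If $r_t\ge\frac13$, then $r_{t+2}\ge\frac14$. If $r_t<\frac13$, then $r_{t+1}\ge\frac12$. Since $\omega_{t+1}/\omega_t=1+O(\varepsilon)$, equation (8) then gives $\tau_t\ge\tau_{t+1}$, and so $r_{t+2}\ge r_t$. This closes the induction. ∎
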